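# The Critical Depth of Attention-based Secondary Control against Byzantine Agents in Layered Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention-based confidence weights let the secondary control of a microgrid withstand a majority of misbehaving neighbors, provided that their reports stay far from the reference. We ask how the same weights perform against a small minority whose reports are unrestricted. We study the DACC protocol of Li and Wang, started in synchrony with a constant reference, on layered networks with no edges back toward the leaders. Each normal follower has at least $g$ normal neighbors in the preceding layer and at most $f$ misbehaving neighbors, where $1\le f\le g/3$. For every softmax gain and every filter parameter $\eta\in(0,1]$, the least depth at which some such network can be driven to unbounded error is, up to absolute constants,
$$\frac gf\,\min\Big\{\sqrt{\ln(g/f)},\ (1-\eta)^{-1/2}\Big\}.$$
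Without filter memory ($\eta=1$), it is asymptotic to $\sqrt{e/2}\,(g/f)\sqrt{\ln(g/f)}$ as $g/f\to\infty$. Thus no tuning tolerates a fixed Byzantine fraction at all depths, and any fixed amount of memory lowers the critical depth by an unbounded factor. We also give a boundedness criterion for arbitrary digraphs and an exact trade-off for memoryless confidence functions.

**Keywords:** leader-follower consensus, resilient secondary control, Byzantine agents, softmax weights, breakdown point.

## 1. Introduction

In an islanded microgrid (MG), secondary control brings the set points of the distributed energy sources (DESs) to a common reference. In a distributed design, only the first layer of DESs hears the reference, and the others learn it through their neighbors. A false report can therefore affect every DES downstream of its sender.

Three classes of defenses are relevant here. 1) The first class limits the effect of each report. Mean-subsequence-reduced (MSR) algorithms discard extreme values [2, 3], and robust gossip clips or trims them, with breakdown points that depend on the graph spectrum [4, 5]. These methods accept arbitrary reports but need a normal majority. 2) The second class uses stochastic side information about which links are trustworthy [6]. 3) The third class derives confidence from the reports themselves. The reputation rule of [7] scores neighbors against their median, and its disagreement bound assumes a normal majority and bounded Byzantine messages. The discounted attention-type confidence-based consensus (DACC) protocol of Li and Wang [1] applies a softmax to the filtered squared distances between an agent and its neighbors.

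DACC is designed for high-density misbehaving agents, which may outnumber the normal neighbors. In exchange, the analysis in [1] assumes that the filtered squared error of every misbehaving agent stays above a bound $c_m^2$. An attacker who knows the protocol need not respect that bound. This leads to our question: *how many unrestricted Byzantine neighbors can DACC tolerate?*

The answer depends on the depth of the network. A few attackers can move an agent only slightly, but they can add up these displacements from layer to layer. Once the accumulated displacement forms a large enough jump, the next agent treats its *normal* neighbors as outliers and follows the attackers.

Parts of this mechanism have precedents. The breakdown point of a redescending estimator depends on the configuration of the sample [8]. A distance-based filter can be dragged by small lies [9, 10], and on-off attacks earn trust in order to spend it later [11]. To our knowledge, neither the depth needed for such an attack on a consensus protocol nor its dependence on the filter has been determined. Our contributions, all for a synchronized start and a constant reference, are as follows.

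1. For layered networks with $f\le g/3$, we determine the worst-case critical depth up to absolute constants, uniformly in both control parameters (Theorem 1). For $\eta=1$ we find the leading constant (Theorem 2).
2. We give a boundedness criterion for DACC on arbitrary digraphs that puts no restriction on the misbehaving reports (Theorem 3).
3. For a general class of memoryless confidence functions, we show that the ratio of remote misbehaving neighbors that one follower tolerates is the reciprocal of the Byzantine ratio tolerated at all depths (Proposition 3).

Section 2 formulates the problem and Section 3 designs the attacks. Section 4 proves the main results, Section 5 gives a numerical example, and Section 6 concludes.

## 2. Preliminaries and Problem Formulation

### 2.1. Notation

For positive integers $f$ and $g$, put
$$\delta=f/g,\qquad \kappa=\delta/\sqrt e,\qquad F(d)=d\,e^{-d^2/2}.$$
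The influence function $F$ increases on $[0,1]$ to $e^{-1/2}$ and then decreases to $0$. For $\delta<1$, let $u<1<U$ be the two positive solutions of $F(d)=\kappa$. Since $Ue^{-U^2/4}\le\sqrt{2/e}$, we have $\delta\le\sqrt2\,e^{-U^2/4}$. Hence
$$U^2\le 6\ln(1/\delta)\le 3/\delta\qquad\text{for }\delta\le 1/3. \tag{1}$$
We use the conventions $0^0=1$ and $0^{-1/2}=\infty$.

### 2.2. Graph theory

The agents form a finite digraph, and $\mathcal V_i^{in}$ is the set of neighbors that agent $i$ hears. Each agent is a leader or a follower, and is normal or misbehaving.

**Definition 1.** A *layered $(g,f)$-network of depth $h$* consists of the leader set $\mathcal V^{(0)}$ and follower layers $\mathcal V^{(1)},\dots,\mathcal V^{(h)}$, each containing a normal agent, such that:

- each follower in $\mathcal V^{(n)}$ has all its neighbors in $\mathcal V^{(n-1)}\cup\mathcal V^{(n)}$, and at least $g+f$ of them in $\mathcal V^{(n-1)}$;
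- each normal follower has at most $f$ misbehaving neighbors.

It is a *chain* if each normal follower has exactly $g$ normal and $f$ misbehaving neighbors, all in the preceding layer.

These are the networks of [1, Assumption 1] that have no edge from a deeper layer to a shallower one.

### 2.3. Modelling of MG system

We use the secondary control model of [1]. Let $\theta_i(k)$ be the droop set point of DES $i$, and let every normal leader send a constant $\theta^*$. Under DACC, a normal follower updates
$$\theta_i(k+1)=\sum_{j\in\mathcal V_i^{in}}a_{ij}(k)\theta_j(k),\qquad a_{ij}(k)=\frac{e^{-\sigma r_{ij}(k)}}{\sum_{l\in\mathcal V_i^{in}}e^{-\sigma r_{il}(k)}},$$
where $r_{ij}(0)=(\theta_j(0)-\theta_i(0))^2$ and
$$r_{ij}(k)=(1-\eta)\,r_{ij}(k-1)+\eta\,(\theta_j(k)-\theta_i(k))^2 .$$
The parameters are $\sigma>0$ and $\eta\in(0,1]$. We call $\lambda=1-\eta$ the *memory*.

Define the scaled errors $x_i=\sqrt{2\sigma\eta}\,(\theta_i-\theta^*)$, the scores $\rho_{ij}=2\sigma r_{ij}$, and the confidences $q_{ij}=e^{-\rho_{ij}/2}$. Then
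$$x_i(k+1)=\frac{\sum_j q_{ij}(k)x_j(k)}{\sum_j q_{ij}(k)},\qquad \rho_{ij}(k)=\lambda\rho_{ij}(k-1)+(x_j(k)-x_i(k))^2, \tag{2}$$
where the score recursion starts from $\rho_{ij}(0)=(x_j(0)-x_i(0))^2/\eta$. The gain $\sigma$ has disappeared, so all results below hold for every $\sigma$.

**Assumption 1.** Every normal agent starts with $x_i(0)=0$.

### 2.4. Modeling of misbehaving agents

For a misbehaving agent $j$, the value $x_j(k)$ in (2) is its report. Reports are arbitrary real numbers and may differ between receivers. Our attacks do not use the latter freedom: each misbehaving agent broadcasts one precomputed sequence.

### 2.5. Problem formulation

**Definition 2.** A network can be *broken* if, under Assumption 1, some choice of reports makes the error of a normal follower unbounded. The *critical depth* $h^*=h^*(g,f,\eta)$ is the least depth of a layered $(g,f)$-network that can be broken.

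*Problem:* Determine $h^*$.

For comparison, W-MSR [2] with parameter $f$ keeps all normal errors at zero in this setting, at every depth, because it discards every nonzero report.

## 3. Attack Design

Throughout this section $\delta<1$. The proofs of Lemmas 2–4 are in the Appendix.

### 3.1. Capturing a follower

Consider a follower with error $x(k)$ that has exactly $g$ normal neighbors, all with the same error sequence $y(k)$, and $f$ misbehaving neighbors, all reporting $z(k)$. Define the attackers' *credit* $c(k)$ as the score of a normal neighbor minus the score of a misbehaving one. If $z(0)=0$ or $\eta=1$, then (2) gives, with $c(-1)=0$,
$$c(k)=\lambda c(k-1)+(y-x)^2-(z-x)^2,\qquad x(k+1)=y+\frac{\delta e^{c(k)/2}}{1+\delta e^{c(k)/2}}\,(z-y). \tag{3}$$
Here $x,y,z$ on the right are evaluated at time $k$. The attackers *copy* when they report $z=y$. This gives $x(k+1)=y(k)$ whatever the credit is.

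**Lemma 1.** Let $K\ge1$. Suppose that $\lambda c(K-1)\ge0$ and $d_0:=x(K)-\sup_{k\ge K}y(k)>U$. If $z(k)=x(k)+1$ for all $k\ge K$, then $x(k)\to\infty$.

*Proof.* Suppose that $d=x(k)-y(k)\ge d_0$ and $\lambda c(k-1)\geq 0$. Then $c(k)\ge d^2-1>0$, and (3) gives
$$x(k+1)-x(k)\ge\frac{\kappa-F(d)}{\kappa+e^{-d^2/2}}\ge\frac{\kappa-F(d_0)}{\kappa+1}>0 .$$
So both suppositions hold at time $k+1$, and the claim follows by induction. ∎

It remains to create a gap larger than $U$.

### 3.2. Pulse design

A normal agent in layer $n$ *carries the waveform* $X=(X(t))_{t\ge0}$, with $X(0)=0$, if its error is zero up to time $n$ and equals $X(t)$ at time $n+t$. If its normal neighbors carry $Y$, its sample $X(t)$ is given by (3) with $x=X(t-1)$ and $y=Y(t)$. In the pulse attacks, the attackers copy at every sample for which no report is specified. Those samples pass through the layer unchanged.

**Lemma 2.** Let a layer of a chain carry $X$, and let $t\ge1$, $\ell\ge-1$ and $\Delta\geq0$. If $X(t)=X(t-1)-\ell-\Delta$, then at most
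$$2\lceil\Delta\rceil+3e^{-\ell}/\delta$$
further layers suffice to raise sample $t$ to $X(t-1)-\ell$, leaving all other samples unchanged. The same bound holds for lowering it from $X(t-1)+\ell+\Delta$ to $X(t-1)+\ell$.

Call $X$ a *$(b,H)$-pulse* if, for some $t\ge1$, we have $X(t-1)=b$, $X(t)=H$, and $X(t')=0$ for all $t'>t$.

With memory, the attackers can earn credit at the rising edge of a pulse by lagging behind it. They can then spend that credit one step later to push the pulse higher. Lagging erodes the edge, so we use a second column of agents to restore it.

To describe this network, call a set of $g$ normal and $f$ misbehaving agents with the same neighbors a *group*. Each group will hear either one whole group of the preceding layer or the $2g$ normal agents of two such groups. Both choices comply with Definition 1.

**Lemma 3.** Let $\delta\le1/3$, $\lambda>0$, $16/\sqrt\lambda\le H\le U$ and $\ell=\sqrt\lambda\,H/8$. Suppose that a group carries a $(b,H)$-pulse with $0\le b\le H/2$. Then one can append at most
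$$100\,\ell^2e^{-\ell}/\delta+5H$$
layers, each of one or two groups, and choose the reports so that a group in the last layer carries a $(b+\ell,H+2\ell)$-pulse.

### 3.3. Front design

To reach the optimal constant for $\eta=1$, the attackers must push up on one side of a jump and down on the other, both at almost full speed. The next lemma makes these moves linear in $e^{\pm x}$. It is a discrete version of the classical Hopf–Cole substitution.

**Lemma 4.** Let $\eta=1$ and $p=\kappa/(1+\kappa)$. For any $x(k)$ and $y(k)$, some report gives the *up-move* $e^{x(k+1)}=e^{y(k)}+pe^{x(k)}$, and some report gives the *down-move* $e^{-x(k+1)}=e^{-y(k)}+pe^{-x(k)}$.

## 4. Main Results

### 4.1. The critical depth

**Theorem 1.** There is an absolute constant $C$ such that, for all $1\le f\le g/3$ and $\eta\in(0,1]$,
$$\frac{M}{25\,\delta}<h^*\le\frac{CM}{\delta},\qquad\text{where } M=\min\Big\{\sqrt{\ln(1/\delta)},\ (1-\eta)^{-1/2}\Big\}.$$

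**Theorem 2.** Let $\eta=1$ and $1\le f<g$.

(a) If $(2h-1)u\le U$, no layered $(g,f)$-network of depth $h$ can be broken.

(b) If $(2h-1)\ln(1+\kappa)>U+2\ln(1+4\kappa h)$, every chain of depth $h$ can be broken.

Consequently, as $\delta\to0$,
$$h^*=\sqrt{\frac e2}\;\frac{\sqrt{\ln(1/\delta)}+O(\ln\ln(1/\delta))}{\delta}.$$

The lower bounds on $h^*$ are proved in Section 4.2 and the upper bounds in Section 4.3.

### 4.2. Sufficient conditions for boundedness

The first condition is effective when the memory is short.

**Proposition 1.** Consider a layered $(g,f)$-network of depth $h$ under Assumption 1. Suppose that $w>0$ satisfies
$$\min\{F(w),F((2h-1)w)\}\ge\kappa e^{\Lambda},\qquad\text{where }\Lambda=\frac{\lambda(2h-1)^2w^2}{2\eta}.$$
Then $|x_i(k)|\le nw$ for every normal $i\in\mathcal V^{(n)}$, every $k$, and all reports.

*Proof.* Assume the bounds up to time $k$. Fix a normal follower $i\in\mathcal V^{(n)}$, and put $b=nw$ and $s=b-x_i(k)\ge0$. By symmetry, it suffices to show that $\sum_jq_{ij}(k)(x_j(k)-b)\le0$. For any real $v$,
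$$e^{-(v-x_i(k))^2/2}(v-b)=e^{-s^2/2}\,e^{-s(v-b)}F(v-b). \tag{4}$$

A misbehaving neighbor reporting $v$ has $\rho_{ij}(k)\ge(v-x_i(k))^2$. Its term is nonpositive if $v\le b$, and by (4) is at most $e^{-s^2/2}e^{-1/2}$ otherwise.

A normal neighbor in $\mathcal V^{(n-1)}$ with error $v$ has $b-v\in[w,(2h-1)w]$. Its past distances to $i$ are at most $(2h-1)w$, so $\rho_{ij}(k)\le(v-x_i(k))^2+2\Lambda$. By (4) and the unimodality of $F$, its term is at most $-e^{-s^2/2}\kappa$.

Normal neighbors in $\mathcal V^{(n)}$ give nonpositive terms. The sum is therefore at most $e^{-s^2/2}(fe^{-1/2}-g\kappa)=0$. ∎

This condition degenerates as $\eta\to0$. The next one is uniform in $\eta$ and needs no layers.

**Theorem 3.** Consider any digraph under Assumption 1. Let each normal follower $i$ have a set $\mathcal N_i$ of $g_i\ge1$ normal neighbors, and $f_i$ misbehaving neighbors. Let $0<\Phi\le1/17$. Suppose that the normal agents can be assigned numbers $\Phi_i\in[0,\Phi]$ such that every normal follower satisfies
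$$\Phi_i\ge\frac{f_i}{g_i}+\frac1{g_i}\sum_{j\in\mathcal N_i}\Phi_j . \tag{5}$$
Then $|x_i(k)|\le6\Phi$ for every normal $i$, every $k$, every $\eta\in(0,1]$, and all reports.

*Proof.* We measure signals with a slower filter than the one in the protocol. Put $\mu=\sqrt\lambda$ and $\|v\|_k^2=\sum_{t=0}^k\mu^{k-t}v(t)^2$. We show by induction that $\|x_j\|_k^2\le36\Phi\Phi_j$ for every normal $j$.

The claim holds at $k=0$, and it always holds for leaders. Assume it up to time $k$, and put $R=6\Phi$, so that $R^2\le1/8$. Fix a normal follower $i$ and drop the index $i$ from $\rho_{ij}$ and $q_{ij}$.

• Firstly, we record two consequences of the hypothesis. For $j\in\mathcal N_i$ and $t\le k$, we have $\rho_j(t)\le\|x_j-x_i\|_t^2\le4R^2$, so
$$q_j(t)\ge e^{-1/4}. \tag{6}$$
With $S_t=\|x_j\|_t^2\le R^2$ and $S_{-1}=0$, we have $x_j(t)^2=S_t-\mu S_{t-1}$. Hence, for $s\le k$,
$$\sum_{t=s}^k\mu^{t-s}x_j(t)^2\le(1-\mu^2)\sum_{t=s}^{k-1}\mu^{t-s}S_t+\mu^{k-s}S_k\le2R^2. \tag{7}$$

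• Secondly, we show that averaging over the normal neighbors does not increase the mean squared norm, even though the weights vary in time. Let $\bar x(t)$, $V(t)^2$ and $Q(t)=\bar x(t)^2+V(t)^2$ be the unweighted mean, variance and mean square of $x_j(t)$ over $j\in\mathcal N_i$. Put
$$\hat x(t)=\frac{\sum_{j\in\mathcal N_i}q_j(t)x_j(t)}{\sum_{j\in\mathcal N_i}q_j(t)},\qquad W(t)=\sum_{s=0}^t\lambda^{t-s}V(s)^2 .$$
Let $q^\circ(t)$ be the confidence that $i$ would give to a neighbor with error sequence $\bar x$. The map $r\mapsto e^{-r^2/2}$ is $e^{-1/2}$-Lipschitz, and $\sqrt{\rho_j(t)}$ is a weighted Euclidean seminorm of $x_j-x_i$. Thus
$$(q_j(t)-q^\circ(t))^2\le e^{-1}\sum_{s=0}^t\lambda^{t-s}(x_j(s)-\bar x(s))^2 .$$
So the variance of $q_j(t)$ over $\mathcal N_i$ is at most $e^{-1}W(t)$.

Now $\hat x-\bar x$ is the covariance of $q_j$ and $x_j$ divided by the mean of $q_j$. By (6) and the Cauchy–Schwarz inequality, $|\hat x-\bar x|\le\sqrt W\,V$. Applying Cauchy–Schwarz again gives
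$$\hat x^2\le(1+2W)(\bar x^2+V^2/2)\le Q-V^2/2+2WQ .$$
Since $\mu^{k-t}\lambda^{t-s}=\mu^{k-s}\mu^{t-s}$, inequality (7) gives
$$\sum_{t=0}^k\mu^{k-t}\,2W(t)Q(t)=2\sum_{s=0}^k\mu^{k-s}V(s)^2\sum_{t=s}^k\mu^{t-s}Q(t)\le4R^2\|V\|_k^2\le\tfrac12\|V\|_k^2 .$$
Together with (5), this yields
$$\|\hat x\|_k^2\le\frac1{g_i}\sum_{j\in\mathcal N_i}\|x_j\|_k^2\le36\Phi\,(\Phi_i-f_i/g_i). \tag{8}$$

• Thirdly, we bound the influence of a misbehaving neighbor $j$. Put $d_j=x_j-x_i$, $\rho_j(-1)=0$ and $G_t=1-e^{-\rho_j(t)}\in[0,1]$. We have $d_j(t)^2\le\rho_j(t)-\lambda\rho_j(t-1)$. By the concavity of $1-e^{-r}$,
$$q_j(t)^2d_j(t)^2\le\int_{\lambda\rho_j(t-1)}^{\rho_j(t)}e^{-r}\,dr\le G_t-\lambda G_{t-1}.$$
Therefore
$$\|q_jd_j\|_k^2\le G_k+(1-\mu)\sum_{t<k}\mu^{k-t}G_t\le2 .$$

• Fourthly, we combine these bounds. With the sum taken over the misbehaving neighbors,
$$x_i(t+1)=\hat x(t)+\sum_ja_{ij}(t)\big(d_j(t)+x_i(t)-\hat x(t)\big).$$
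By (6), $a_{ij}\le e^{1/4}q_j/g_i$, and $q_j\le1$. So the sum has norm at most $e^{1/4}(\sqrt2+2R)f_i/g_i\le3f_i/g_i$. Since $x_i(0)=0$, inequality (8) gives
$$\|x_i\|_{k+1}\le6\sqrt{\Phi(\Phi_i-f_i/g_i)}+3f_i/g_i\le6\sqrt{\Phi\Phi_i}.$$
The last step uses $\sqrt{\Phi_i}-\sqrt{\Phi_i-f_i/g_i}\ge f_i/(2g_i\sqrt\Phi)$. This closes the induction. ∎

*Proof of the lower bound in Theorem 1.* Let $1\le h\le M/(25\delta)$.

If $\eta<1/2$, then $M\le\sqrt2$ and $h\delta<1/17$. Put $\Phi_i=n\delta$ on $\mathcal V^{(n)}$. The right side of (5) is at most $f/g_i+n\delta-g\delta/g_i=n\delta$, so Theorem 3 applies.

If $\eta\ge1/2$, take $w=3\delta$. Then $(2h-1)w\le M$, so $\Lambda\le1$ and $\kappa e^\Lambda\le\sqrt e\,\delta$. Both $w$ and $(2h-1)w$ lie in $[3\delta,\sqrt{\ln(1/\delta)}]$. At the left end of this interval $F\ge3\delta/\sqrt e$, and at the right end $F\ge\sqrt\delta\ge\sqrt3\,\delta$. Both values exceed $\sqrt e\,\delta$ and $F$ is unimodal, so Proposition 1 applies. ∎

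*Proof of Theorem 2(a).* Apply Proposition 1 with $w=u$ and $\Lambda=0$. ∎

### 4.3. Necessary conditions for boundedness

We begin with an attack that works on every chain and for every filter.

**Proposition 2.** Let $\delta<1$ and $\eta\in(0,1]$. For every integer $m\ge1$, a $(0,m)$-pulse can be produced in a chain within $2m^2+12m/\delta$ layers. Taking $m=\lfloor U\rfloor+1$, every chain of depth at least $2m^2+12m/\delta+1$ can be broken.

*Proof.* The normal leaders carry a $(0,0)$-pulse with $t=1$. Suppose that a layer carries a $(0,H)$-pulse, with $H$ a nonnegative integer. By Lemma 2 with $\ell=-1$, raise sample $t+1$ to $H+1$. By Lemma 2 with $\ell=0$, lower sample $t$ to $0$. This produces a $(0,H+1)$-pulse within $4H+2+12/\delta$ layers. Summing over $H<m$ proves the first claim.

Now let a layer carry any pulse of height $H>U$. The misbehaving neighbors of the next layer copy up to sample $t$, which keeps their credit at zero. The normal agents of that next layer are then at $H$, and all their later normal inputs are $0$. Lemma 1 applies. ∎

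*Proof of the upper bound in Theorem 1.* Note that $M\ge1$. If $U<16/\sqrt\lambda$, then $U\le16M$ by (1). Proposition 2 and (1) then give $h^*=O(M/\delta)$.

Otherwise $M=\lambda^{-1/2}$ by (1). Put $m=\lceil16/\sqrt\lambda\rceil\le U+1$, and build the network and the attack in three phases:

1. Produce a $(0,m)$-pulse in a chain of groups, by Proposition 2.
2. While the height $H$ is at most $U$, apply Lemma 3. Each application preserves $0\le b\le H/2$.
3. Append one group and capture it as in Proposition 2.

Phase 1 uses $O(M/\delta)$ layers by (1). In Phase 2, each application has $\ell\ge2$ and raises $H$ by at least $4$. There are thus at most $U$ applications, and the terms $5H$ sum to at most $5U^2\le15/\delta$.

Successive values of $\ell$ differ by $\sqrt\lambda\,\ell/4\ge\sqrt\lambda/2$, and $\ell^2e^{-\ell}$ decreases on $[2,\infty)$. Hence
$$\sum\ell^2e^{-\ell}\le4e^{-2}+\frac2{\sqrt\lambda}\int_2^\infty \ell^2e^{-\ell}\,d\ell\le\frac4{\sqrt\lambda}=4M .$$
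The total depth is $O(M/\delta)$, with an absolute constant. ∎

*Proof of Theorem 2(b).* All normal agents of layer $n$ will receive the same inputs, so they have a common error $x_n(k)$. Put $p=\kappa/(1+\kappa)$, $L=1+4ph$, and
$$\xi(n,k)=n-h+\tfrac12+(1-p)(K-k).$$
Here $K$ is an integer so large that $\xi(n,0)\ge L$ for all $n\ge0$.

For $n,k\ge1$, the attackers use Lemma 4 to produce $x_n(k)$ by an up-move if $\xi(n,k)>0$, and by a down-move otherwise. In layer $h$ they do so only for $k\le K$. Define $Z^\pm(n,k)=(1-p)^ne^{\pm x_n(k)}$. Then $Z^+$ at an up-move, and $Z^-$ at a down-move, satisfy
$$Z(n,k)=(1-p)Z(n-1,k-1)+pZ(n,k-1). \tag{9}$$

We compare $Z^\pm$ with
$$\psi(n,s)=4(Ls-s^2-pn)/L^2 .$$
This function is at most $1$, and it is nonpositive for $s\notin(0,L)$. The two terms of (9) shift $\xi$ by $-p$ and by $1-p$. With the weights $1-p$ and $p$, this shift has mean $0$ and variance $p(1-p)$, while $pn$ falls by $p(1-p)$ on average. Therefore $\psi(n,\xi(n,k))$ and $\psi(n,-\xi(n,k)-a)$ satisfy (9) for every constant $a$.

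It follows by induction on $k$ that
$$Z^+(n,k)\ge\psi(n,\xi(n,k)),\qquad Z^-(n,k)\ge\psi(n,-\xi(n,k)-a)\quad(a\ge0). \tag{10}$$
Indeed, for $n=0$ the left sides equal $1$. For $k=0$, and wherever the opposite move is made, the right sides are nonpositive. In all other cases both sides satisfy (9).

For $n\le h$ we have $\psi(n,\tfrac12)\ge1/L$. Also $\xi(h,K)=\tfrac12$, and $\xi(h-1,k)\le-\tfrac12$ for all $k\ge K$. Choosing $a=-\xi(h-1,k)-\tfrac12$ in (10) and using $1/(1-p)=1+\kappa$, we obtain
$$x_h(K)\ge h\ln(1+\kappa)-\ln L,\qquad x_{h-1}(k)\le-(h-1)\ln(1+\kappa)+\ln L\quad(k\ge K).$$
Since $L\le1+4\kappa h$, the gap between these bounds exceeds $U$. Lemma 1 proves (b).

Finally, as $\delta\to0$ we have $u=\kappa+O(\kappa^3)$ and $U=\sqrt{2\ln(1/\delta)}+o(1)$. Part (a) gives $h^*>U/(2u)$. For small $\delta$, part (b) holds with $h=\lceil(U+3\ln U)/(2\kappa)\rceil$. These bounds give the asymptotic formula. ∎

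**Remark 1.** Our attacks violate the lower bound $c_m$ assumed in [1], so they do not contradict its results. They need very few false reports. In Proposition 2, a misbehaving agent that helps to build the pulse differs from its normal peers at no more than one time step.

**Remark 2.** In [1] the first follower layer is fully interconnected. Our lower bounds on $h^*$ already allow this. To include it in the attacks, place normal leaders and a fully interconnected normal layer in front of the network, and let the old leaders hear only that layer. The normal agents in these layers stay at zero, and the depth grows by two.

### 4.4. Other confidence functions

Can another confidence function reject a remote majority and also tolerate a fixed Byzantine fraction? Replace the weights in (2) by memoryless confidences $q_{ij}=q(x_j-x_i)$. Let $q$ be positive, continuous, even and nonincreasing on $[0,\infty)$, and suppose that $F_\infty=\lim_{d\to\infty}d\,q(d)$ exists and is finite. Put
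$$F_{\max}=\sup_{d>0}d\,q(d),\qquad \beta=F_\infty/F_{\max}\in[0,1].$$

**Proposition 3.** Let $f$ and $g$ be any positive integers.

(a) If $\delta<\beta$, no layered $(g,f)$-network of any depth can be broken. If $\delta>\beta$, every sufficiently deep chain can be broken.

(b) Consider a chain of depth one whose reports must satisfy $|z|\ge c_m$. If $\delta\beta<1$, it cannot be broken once $c_m$ is large enough. If $\delta\beta>1$, it can be broken for every $c_m$.

The proof is in the Appendix. The two thresholds for $f/g$ are $\beta$ and $1/\beta$, so improving either one worsens the other. Memoryless DACC is the extreme case $\beta=0$.

## 5. Numerical Example

Breakdown also occurs at small depth. Take a chain with $h=4$, $g=3$ and $f=2$, and let $\sigma=0.9$ and $\eta=0.4$. It shares its depth, its control parameters and its five neighbors per preceding layer with the testbed of [1], but it is not that testbed.

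In this section, errors are measured in units of $1/\sqrt{2\sigma}\approx0.745$ rad/s. Each attacker reports the receiver's own error plus an offset $s=\pm1$, so its score is always $1$. With $\rho$ the score of a normal neighbor and $\kappa\approx0.4044$, one step is
$$\rho\leftarrow0.6\rho+0.4(y-x)^2,\qquad x\leftarrow y+\frac{\kappa}{\kappa+e^{-\rho/2}}\,(x+s-y).$$

Instead of Assumption 1, we start at the equilibrium sustained by $s=+1$, where layer $n$ has error $nu\approx0.4468\,n$. For $n=1,2,3$, the offset sent to layer $n$ changes to $-1$ at time $n$. The offset sent to layer 4 remains $+1$. The table lists the error of layer $n$ at time $n+t$.

| | $t=0$ | $t=1$ | $t=2$ | $t=3$ | $t=4$ |
|---|---|---|---|---|---|
| $n=1$ | 0.447 | −0.171 | −0.353 | −0.408 | −0.426 |
| $n=2$ | 0.894 | −0.148 | −0.613 | −0.784 | −0.844 |
| $n=3$ | 1.340 | 0.048 | −0.740 | −1.107 | −1.249 |
| $n=4$ | 1.787 | 1.254 | 0.971 | 0.932 | 1.073 |

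For $n\le3$ and $t\geq4$, layer $n$ stays at or below $-0.4n$, because $1.4\kappa/(1+\kappa)>0.4$. At $t=4$, layer 4 has $\rho>3.7$, and its next gap $d=x-y$ exceeds $2.2$. While these two inequalities hold, the updated score satisfies $de^{-\rho/2}<0.32$. The error then rises by more than $0.05$, and both inequalities persist.

Layer 4 therefore diverges, although every follower has a normal majority and no report differs from its receiver's state by more than $0.75$ rad/s.

## 6. Conclusion

On layered networks with $f\le g/3$, the worst-case depth at which Byzantine agents break DACC has order $(g/f)\min\{\sqrt{\ln(g/f)},(1-\eta)^{-1/2}\}$. The softmax gain has no effect on it, and any fixed amount of memory removes the logarithmic factor. These results concern the set-point dynamics and do not model saturation or protection relays.

Our optimal attack for $\eta<1$ uses two groups per layer. For chains with $\eta<1$, Theorem 1 and Proposition 2 determine the critical depth only up to a factor $O(\sqrt{\ln(g/f)})$, and closing this gap remains open.

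## Appendix

### Proof of Lemma 2

In each layer, the attackers copy except at sample $t$, where they report $y+s$. Let $D$ be the current value of $X(t-1)-X(t)$. By (3), their credit is $2Ds-s^2$. For $s=1$ the sample rises by $1/(1+e^{-D}/\kappa)$, and by continuity any smaller nonnegative rise is possible.

Use $s=1$ in every layer except the last, where the rise is reduced to meet the target. For $0\le j<\lceil\Delta\rceil$, at most $2+e^{-\ell-j}/\kappa$ layers start with $D\in(\ell+j,\ell+j+1]$. Summing over $j$ and using $\sqrt e/(1-e^{-1})<3$ gives the bound. The lowering statement follows by changing all signs. ∎

### Proof of Lemma 3

We have $H\ge16$ and $2\le\ell\le H/8$. By (1), $1/\delta\ge e^{H^2/6}\ge e^\ell$.

Two columns of groups start from the given group. In the *relay* column the attackers always copy, so it carries the original pulse. In the *main* column, first raise sample $t+1$ to $H-\ell$. By Lemma 2, this takes at most $2H+3e^{-\ell}/\delta$ layers.

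Write the samples $t-1,t,t+1$ of the main column as $(b,\,H-\varepsilon,\,v)$. Its other samples agree with the relay. We maintain
$$0\le\varepsilon\le1/H,\qquad H-\ell\le v\le H+2\ell, \tag{11}$$
and proceed in rounds. Each round starts with $\varepsilon\le3/(4H)$. It consists of $N=\lfloor\delta^{-1}e^{-H^2/8}\rfloor\ge1$ amplifying layers followed by one merging layer.

*Amplifying layers.* The main group hears only the preceding main group. At sample $t$ the attackers report $y-s_0$, where $s_0=\lambda^{-1/2}\le H/16$. Their credit $c$ satisfies
$$\frac{s_0H}4\le\frac c2=s_0\Big(H-\varepsilon-b-\frac{s_0}2\Big)\le\frac{H^2}{16}.$$
Thus $\varepsilon$ grows by at most $\delta He^{H^2/16}$ per layer, and by at most $He^{-H^2/16}\le1/(4H)$ per round. So $\varepsilon\le1/H$ throughout.

At sample $t+1$ we have $D=H-\varepsilon-v\ge-4\ell$, with the updated $\varepsilon$. Reporting $v+s$ with $s=1/(4\ell)$ gives a credit $c'$ with
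$$\frac{c'}2=\frac{\lambda c}2+Ds-\frac{s^2}2\ge2\ell-1-\frac1{128}\ge\ell .$$
Since $\delta e^\ell\le1$, this report raises $v$ by at least $\gamma=\delta e^\ell/(8\ell)$. The attackers reduce $s$ so that the rise is exactly $\min\{\gamma,\,H+2\ell-v\}$.

*Merging layer.* The main group hears only the $2g$ normal agents of the two preceding groups. Their waveforms agree outside samples $t$ and $t+1$. So all other samples pass unchanged, and the scores of the two columns agree before sample $t$.

At sample $t$, the ratio of the main weight to the relay weight is
$$\exp\big(\tfrac12[(H-b)^2-(H-b-\varepsilon)^2]\big)\in[1,e].$$
Hence $\varepsilon$ is multiplied by at most $e/(1+e)<3/4$, as the next round requires.

At sample $t+1$, the relay enters with a score at least that of the main column. The receiver is at distance at least $0.99H$ from the relay value $0$, and at most $2\ell+1/H\le H/3$ from $v$. So the relay has weight at most $e^{-H^2/4}$, and $v$ falls by at most
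$$2He^{-H^2/4}\le\tfrac1{16}e^{-H^2/8}\le\tfrac12N\gamma .$$
The last inequality uses $N\ge\frac12\delta^{-1}e^{-H^2/8}$ and $e^\ell\ge2\ell$.

*Counting the layers.* Stop as soon as $v=H+2\ell$. Every round completed before then has at most $2N$ layers and raises $v$ by at least $N\gamma/2$. Thus (11) is maintained, and we stop within
$$12\ell/\gamma+1=96\,\ell^2e^{-\ell}/\delta+1$$
layers.

Finally, end the relay column and lower sample $t$ to $b+\ell$. By Lemma 2, this takes at most $2H+3e^{-\ell}/\delta$ layers. The result is a $(b+\ell,H+2\ell)$-pulse. The total number of layers is at most $(96\ell^2+6)e^{-\ell}/\delta+4H+1$, which is within the stated bound. ∎

### Proof of Lemma 4

Write $x,y$ for the values at time $k$. Let $x'=\ln(e^y+pe^x)$ be the target, and put $w=x'-y>0$ and $D=x-x'$. Then $pe^D=1-e^{-w}$.

The report $z=y$ gives $x(k+1)=y<x'$. The report $z=x'+1$ gives $x(k+1)\ge x'$ exactly when $\delta e^{-(1-D)^2/2}\ge we^{-(D+w)^2/2}$, that is, when
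$$we^{-w(D+w/2)}\le\kappa e^D. \tag{12}$$
Now $w\le2\sinh(w/2)=pe^{D+w/2}$, so $w(D+w/2)\ge w\ln(w/p)\ge w-p$. The left side of (12) is therefore at most
$$pe^{D+w/2}e^{p-w}\le pe^pe^D\le\frac p{1-p}\,e^D=\kappa e^D .$$
By the intermediate value theorem, some report gives $x(k+1)=x'$. The down-move follows by changing all signs. ∎

### Proof of Proposition 3

(a) Let $\delta<\beta$. Choose $0=b_0<b_1<\cdots$ successively so that
$$g\,q(b_n+b_{n-1})(b_n-b_{n-1})\ge fF_{\max}.$$
This is possible because the left side tends to $gF_\infty$ as $b_n\to\infty$.

Suppose that $|x_i|\le b_n$ for the normal agents of each layer $n$, and consider $\sum_jq(x_j-x_i)(x_j-b_n)$. A normal neighbor in the preceding layer contributes at most $-q(b_n+b_{n-1})(b_n-b_{n-1})$. Other normal neighbors, and reports at most $b_n$, contribute at most $0$. A report $z>b_n$ contributes at most $q(z-b_n)(z-b_n)\le F_{\max}$. The sum is thus nonpositive, and by symmetry the bounds are invariant.

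Now let $\delta>\beta$. In each layer of a chain, the attackers copy except at sample $1$, where they report $y+1$. That sample rises by
$$\frac{\delta q(y+1)}{q(y)+\delta q(y+1)},$$
a positive continuous function of $y$. So deep layers carry $(0,H)$-pulses with $H$ arbitrarily large.

Choose $s>0$ with $\delta s\,q(s)>F_\infty$, and then $H$ with $\sup_{x\ge H}x\,q(x)<\delta s\,q(s)$. In the next layer, copy through the pulse and report $x+s$ afterwards. Each step changes $x$ by
$$\frac{\delta s\,q(s)-x\,q(x)}{\delta q(s)+q(x)}, \tag{13}$$
which is bounded below by a positive constant for $x\ge H$.

(b) If $\delta\beta<1$, choose $b_1>0$ with $g\,b_1q(b_1)>fF_\infty$. For large $c_m$, every report $z\ge c_m$ satisfies $f\,q(z-b_1)(z-b_1)\le g\,b_1q(b_1)$. The argument in (a) then shows that $[-b_1,b_1]$ is invariant.

If $\delta\beta>1$, choose $s\ge c_m$ with $\delta s\,q(s)>F_{\max}$ and always report $x+s$. By (13), $x$ increases from $0$ to infinity, and every report is at least $c_m$. ∎
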